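# How Many Sample Moments Can a Distributional Set Carry? A Sharp Threshold in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In moment based distributionally robust optimization, the set of distributions with the true first $n$ moments is replaced by the set of distributions matching the first $n$ moments of a sample of size $N$. For fixed $n$, the two sets are known to approach each other in the Hausdorff distance induced by total variation. We determine how fast $n$ may grow with $N$ for a random variable on a compact interval. For any density which is positive almost everywhere, the deviation of the sample set from the true set vanishes if and only if $n=o(N)$. The reverse deviation vanishes if and only if, in addition, a ratio of Toeplitz determinants tends to one. For densities of Jacobi type this yields an exact threshold. For the uniform distribution, the Hausdorff distance tends to zero if and only if $n=o(N^{2/3})$, and it tends to exactly half of its largest possible value when $N^{2/3}\ll n\ll N$. Error bounds based on a Slater condition cannot go beyond $n=o(N^{1/2})$.

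**Key Words.** Distributionally robust optimization, moment problem, total variation metric, Hoffman's lemma, orthogonal polynomials

## 1 Introduction

Let $\xi$ be a random variable with values in $\Xi=[-1,1]$ and distribution $P$. A decision maker who knows only the first $n$ moments of $\xi$ may solve

$$\min_{x\in X}\ \sup_{Q\in\mathcal P}\ \mathbb E_Q[f(x,\xi)],\tag{1.1}$$

where $\mathcal P$ consists of all distributions on $\Xi$ with those moments. Models of this kind go back to Scarf [16]; see Bertsimas and Popescu [2] for moments of higher order and Kuhn et al. [10] for a survey. In practice the moments are estimated from $N$ observations, and $\mathcal P$ is replaced by a random set $\mathcal P_N$.

Sun and Xu [19] propose to measure the effect of this replacement by the Hausdorff distance $\mathbb H_{TV}(\mathcal P_N,\mathcal P)$ under the total variation metric, which controls all bounded objective functions at once. Their tool is a Hoffman type error bound, from which they derive convergence for a fixed list of moment conditions [19, Lemma 4.1 and Corollary 4.1]. Zhang et al. [22] and Liu et al. [11] develop such bounds under Slater conditions, for cone constraints and for other metrics. In these results the constant depends on the moment system.

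A decision maker with more data will want to use more moments. This raises a question which, to our knowledge, has not been asked: *how fast may $n$ grow with $N$ if $\mathbb H_{TV}(\mathcal P_N,\mathcal P)$ is still to vanish?* The question does not become trivial for large $n$. When $P$ has a density, $\mathcal P$ always contains mutually singular members, namely $P$ and a Gauss quadrature rule, so its diameter never decreases.

The closest results with growing degree concern the sample moment matrix. Cohen et al. [4] and Vu et al. [20] give conditions under which it is close to the true matrix. For the uniform distribution these require $n\lesssim\sqrt N$, up to a logarithm, and Xu and Zhang [21] show that this exponent cannot be improved. The same barrier limits the Slater type bounds (Remark 2.1). We show that the distributional sets keep converging well past it. Our contributions are as follows.

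- For every density which is positive almost everywhere, the deviation of $\mathcal P_N$ from $\mathcal P$ vanishes if and only if $n=o(N)$. In that range, one number computed from the moments decides whether the reverse deviation vanishes (Theorem 4.1).
- For densities comparable to $(1-\xi)^\alpha(1+\xi)^\beta$, the Hausdorff distance vanishes if and only if $n=o(N^\gamma)$, where $\gamma=\min\{1,\,2/(2\max(\alpha,\beta)+3)\}$. There is no logarithmic gap (Theorem 4.2).
- When $N^\gamma\ll n\ll N$, the distance converges to $1$, whatever the density in this class. The largest possible value is $2$.

For the uniform distribution the results read as follows, with limits in probability.

| Number of moments | Deviation of $\mathcal P_N$ from $\mathcal P$ | Deviation of $\mathcal P$ from $\mathcal P_N$ |
|---|---|---|
| $n\ll N^{2/3}$ | tends to $0$ | tends to $0$ |
| $N^{2/3}\ll n\ll N$ | tends to $0$ | tends to $1$ |
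| $n\ge 2N$ | does not tend to $0$ | equals $2$ |

Throughout, $m$ is normalized arc length on the unit circle $\mathbb T$, $\|\cdot\|_q$ is the norm of $L^q(m)$, and $F_k$ is the Fejér kernel of degree $k$. We write $H^q$ for the Hardy spaces, $H^2_-$ for the orthogonal complement of $H^2$ in $L^2(m)$, and $\Pi_+$ for the projection onto $H^2$. A *Schur function* is an analytic function on the unit disc bounded by $1$. For sequences of functions on $\mathbb T$, $a\approx b$ means that $a-b\to0$ in measure, and *tight* means bounded in measure. The letters $c,C$ denote positive constants which may change from line to line.

## 2 Data driven problem

### 2.1 Definition of the problem

For a probability measure $R$ on $\Xi$, let $\mathcal M_n(R)$ be the set of probability measures $Q$ on $\Xi$ with $\mathbb E_Q[\xi^k]=\mathbb E_R[\xi^k]$ for $k=1,\dots,n$. Let $P_N$ be the empirical measure of $N$ independent observations of $\xi$, and put

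$$\mathcal P:=\mathcal M_n(P),\qquad \mathcal P_N:=\mathcal M_n(P_N).$$

**Assumption 2.1** *The distribution $P$ has a density $p$ which is positive almost everywhere on $\Xi$, and $n=n_N\to\infty$ as $N\to\infty$.*

This assumption is in force from now on. Note that $\mathcal P$ depends on $N$ through $n$. As in [19], we use

$$d_{TV}(Q,Q'):=\sup_{|h|\le1}\big(\mathbb E_Q[h]-\mathbb E_{Q'}[h]\big)\in[0,2],\qquad \mathbb D_{TV}(\mathcal A,\mathcal A'):=\sup_{Q\in\mathcal A}\inf_{Q'\in\mathcal A'}d_{TV}(Q,Q'),$$

and $\mathbb H_{TV}$ is the larger of the two deviations. If $n\ge2N$, a nonnegative polynomial of degree $2N$ vanishes exactly at the observations. Every member of $\mathcal P_N$ is then supported on them, so $\mathbb D_{TV}(\mathcal P,\mathcal P_N)=2$.

### 2.2 A dual formula for the deviation

Let $\mathcal L_n$ be the set of polynomials of degree at most $n$ which are nonnegative on $\Xi$. The following lemma is an instance of moment duality. O'Donnell and Zhao [14] use similar duality to study the distance to $k$-wise uniform distributions on the discrete cube.

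**Lemma 2.1** *For probability measures $R,R'$ on $\Xi$,*

$$\begin{aligned}\mathbb D_{TV}(\mathcal M_n(R),\mathcal M_n(R'))&=\sup_{h\in C(\Xi),\,|h|\le1}\Big(\max_{Q\in\mathcal M_n(R)}\mathbb E_Q[h]-\max_{Q'\in\mathcal M_n(R')}\mathbb E_{Q'}[h]\Big)\\&=2\sup_{Q\in\mathcal M_n(R),\ \ell\in\mathcal L_n}\big(\mathbb E_Q[\min(\ell,1)]-\mathbb E_{R'}[\ell]\big).\end{aligned}\tag{2.2}$$

**Proof.** The set $\mathcal M_n(R')$ is convex and weakly compact, so the minimax theorem gives the first equality. The functional $h\mapsto\inf\{\mathbb E_{R'}[\ell]:\deg\ell\le n,\ \ell\ge h\}$ is sublinear on $C(\Xi)$, and the linear functionals below it are exactly the members of $\mathcal M_n(R')$. By the Hahn–Banach theorem it equals $\max_{Q'}\mathbb E_{Q'}[h]$. Now restrict to $0\le h\le1$, which produces the factor $2$. For a given $\ell\ge0$, the largest such $h$ below $\ell$ is $\min(\ell,1)$. ■

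The first formula also shows that the deviations are measurable functions of the sample. Indeed, countably many $h$ suffice, and each maximum is upper semicontinuous in the moments.

**Remark 2.1** Write the moment conditions in any basis, with true moment vector $\mu$ and sample moment vector $\mu_N$, and choose any norm. Suppose that the ball of radius $\delta$ about $\mu$ consists of moment vectors. The resulting Slater type error bound is a multiple of $\|\mu_N-\mu\|/\delta$.

If $\ell\in\mathcal L_n$ has nonconstant coefficients $a$, then $\mathbb E_P[\ell]\ge\delta\|a\|_*$. Hence

$$\|\mu_N-\mu\|/\delta\ \ge\ |\mathbb E_{P_N}[\ell]-\mathbb E_P[\ell]|\,/\,\mathbb E_P[\ell].$$

Let $P$ be uniform and $n\ge 2k$, where $k=\lfloor c\sqrt N\rfloor$. Take for $\ell$ the square of the degree $k$ Legendre reproducing kernel at $1$, normalized by $\mathbb E_P[\ell]=1$. Then $\max\ell=\ell(1)=(k+1)^2$, and Markov's inequality for derivatives gives $\ell\ge k^2/2$ on $[1-1/(8k^2),1]$. With probability bounded away from zero, this interval contains at least $4N/k^2$ observations, and then $\mathbb E_{P_N}[\ell]\ge2$. So such a bound can vanish only if $n=o(\sqrt N)$.

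### 2.3 Transfer to the unit circle

Put $\xi=\cos\theta$ and $z=e^{i\theta}$. We identify a measure on $\Xi$ with the conjugation invariant measure on $\mathbb T$ which projects onto it. Then $P=w\,m$ with $w(\theta)=\pi|\sin\theta|\,p(\cos\theta)$, and all members of $\mathcal M_n(R)$ have the same Fourier coefficients of orders $|k|\le n$.

By the Fejér–Riesz theorem, each $\ell\in\mathcal L_n$ equals $|g|^2$ for a polynomial $g(z)$ of degree at most $n$. Conversely, $|g|^2\in\mathcal L_n$ if such a $g$ has real coefficients.

Let $R$ be a probability measure on $\mathbb T$ with more than $n$ support points. Let $\varphi_0,\dots,\varphi_n$ be its orthonormal polynomials, with positive leading coefficients, and let $\varphi_n^*(z):=z^n\overline{\varphi_n(1/\bar z)}$. Define

$$u:=|\varphi_n|^{-2},\qquad B:=z\varphi_n/\varphi_n^*,\qquad e_n(R):=\min\{\mathbb E_R[|g|^2]:\deg g\le n,\ g(0)=1\}.$$

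We use the following classical facts; see Simon [17].

**(F1)** The polynomial $\varphi_n^*$ has no zeros in the closed disc, and $e_n(R)=\varphi_n^*(0)^{-2}$. This number is the ratio of the Toeplitz determinants of $R$ of sizes $n+1$ and $n$.

**(F2)** The measures $u\,m$ and $R$ have the same Fourier coefficients of orders $|k|\le n$.

**(F3)** The function $B$ is a Blaschke product of degree $n+1$. By the Christoffel–Darboux formula, $\frac{d}{d\theta}\arg B=u\sum_{k\le n}|\varphi_k|^2$.

**(F4)** (Szegő) If $R=w\,m$, then $e_n(R)$ decreases to $\exp\int\log w\,dm$.

**(F5)** (Máté, Nevai and Totik [12]) If $R=w\,m$ and $w>0$ almost everywhere, then $|\varphi_n|^2w\to1$ in $L^1$. Consequently $u\to w$ in measure, and in $L^1$ by Scheffé's lemma.

For a finite Blaschke product $\Theta$, let $K_\Theta:=\{h\in H^2:\overline\Theta h\in H^2_-\}$. The orthogonal projection of $H^2$ onto $K_\Theta$ is $\Pi_\Theta h=h-\Theta\,\Pi_+(\overline\Theta h)$. Kolmogorov's inequality $m\{|\Pi_+v|>t\}\le C\|v\|_1/t$ (see [9]) shows that, for sequences $\Theta$ and $h\in H^2$,

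$$\operatorname{dist}_{L^1}(\overline\Theta h,H^2_-)\to0\quad\Longrightarrow\quad\Pi_\Theta h\approx h.\tag{2.3}$$

Since $B=z^{n+1}\overline{\varphi_n^*}/\varphi_n^*$ on $\mathbb T$, we have

$$K_B=\{g/\varphi_n^*:\deg g\le n\},\qquad \|g/\varphi_n^*\|_2^2=\mathbb E_R[|g|^2].$$

We also need some explicit members of $\mathcal M_n(R)$ for conjugation invariant $R$. They come from the classical Schur parametrization. Let $\Theta$ be $B$ times a Schur function with real coefficients, and let $k_r(\zeta):=\operatorname{Re}\frac{1+r\zeta}{1-r\zeta}$ with $0<r<1$. Since $uB=z^{n+1}/(\varphi_n^*)^2$, the functions $u\Theta^j$ with $j\ge1$ have no Fourier coefficients of order at most $n$. Therefore

$$u\,(1+\operatorname{Re}\Theta)\,m\in\mathcal M_n(R),\qquad u\,k_r(\Theta)\,m\in\mathcal M_n(R).\tag{2.4}$$

## 3 Asymptotic analysis

In this section $P_N$ is a deterministic sequence of probability measures on $\Xi$, each with more than $n$ support points on $\mathbb T$. The symbols $\varphi_n,u,B$ refer to $P$, and $\hat\varphi_n,\hat u,\hat B$ refer to $P_N$. Let

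$$\Delta_N:=\log\frac{e_n(P)}{e_n(P_N)}.$$

**Assumption 3.1** *As $N\to\infty$, (a) $\|\hat u/u-1\|_1\to0$, and (b) $\|F_n*P_N-w\|_1\to0$.*

Section 4 verifies this assumption for samples when $n=o(N)$. The members of $\mathcal P$ and $\mathcal P_N$ may be singular, so we first need a way to pass from Lebesgue measure to all of them.

**Lemma 3.1** *Suppose that $\|F_n*R_N-w\|_1\to0$. Let $g,\tilde g$ be tight sequences of polynomials of degree $O(n)$ with $|g|\approx|\tilde g|$. Then, uniformly over $Q\in\mathcal M_n(R_N)$,*

$$\mathbb E_Q[\min(|g|^2,1)]\le\mathbb E_Q[|\tilde g|^2]+o(1).$$

**Proof.** The trigonometric polynomials $\tau:=|g|^2-|\tilde g|^2$ satisfy $\tau\approx0$. It suffices to show that $\mathbb E_Q[\min(|\tau|,1)]\to0$ uniformly. Let $\tau^\sharp(\theta):=\max_{|t-\theta|\le1/n}|\tau(e^{it})|$. We first prove that $\tau^\sharp\approx0$.

By reflecting zeros, write $|\tau|=|q|$ on $\mathbb T$, where $q=a_0\prod_{j=1}^d(1-a_jz)$, $d=O(n)$, and $|a_j|\le1$ for $j\ge1$. The function

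$$\Phi:=d-\frac{2zq'}{q}=\sum_{j=1}^d\frac{1+a_jz}{1-a_jz}$$

has positive real part in the disc, and $\Phi(0)=d$. Since $|\Phi|^{1/2}\le\sqrt2\operatorname{Re}\Phi^{1/2}$, the circular means of $|\Phi|^{1/2}$ are at most $\sqrt{2d}$. By the maximal theorem in $H^{1/2}$ [9], the nontangential maximal function $M\Phi$ satisfies $\int(M\Phi)^{1/2}dm\le C\sqrt d$. Thus $M\Phi/n$ is tight.

Let $r=1-1/n$ and $|t-\theta|\le1/n$. Go from $e^{i\theta}$ radially to $re^{i\theta}$, and then along the circle to $re^{it}$. This path has length at most $2/n$ and lies in a fixed nontangential region, so $|q'/q|\le d+M\Phi(\theta)$ on it. From $re^{it}$ to $e^{it}$, the radial derivative of $\log|q|$ is at most $d$, because $\operatorname{Re}\Phi>0$. Hence $\tau^\sharp\le|\tau|\exp(3(d+M\Phi)/n)$ almost everywhere, and $\tau^\sharp\approx0$.

Finally, $F_n\ge cn$ on $[-1/n,1/n]$, so

$$\min(|\tau(e^{it})|,1)\le C\int\min(\tau^\sharp(\theta),1)\,F_n(\theta-t)\,dm(\theta).$$

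Integrate against $Q$ and use $F_n*Q=F_n*R_N$. The result is at most $C\int\min(\tau^\sharp,1)\,w\,dm+o(1)$, which tends to zero. ■

**Theorem 3.1** *Under Assumptions 2.1 and 3.1, the following assertions hold.*

*(i) $\mathbb D_{TV}(\mathcal P_N,\mathcal P)\to0$ and $\limsup\mathbb D_{TV}(\mathcal P,\mathcal P_N)\le1$.*

*(ii) $\mathbb D_{TV}(\mathcal P,\mathcal P_N)\to0$ if and only if $\Delta_N\to0$.*

*(iii) If $\Delta_N\to\infty$, then $\mathbb D_{TV}(\mathcal P,\mathcal P_N)\to1$.*

The theorem reduces the comparison of two infinite dimensional sets to the single number $\Delta_N$. The proof shows that $\hat B$ is asymptotically $B$ times a further analytic factor of modulus nearly one, and that $\Delta_N$ measures how far this factor is from being constant.

**Proof of Theorem 3.1.** We begin with two preparations.

*The factor $S$.* Let $G:=\varphi_n^*/\hat\varphi_n^*$. Then

$$|G|^2=\hat u/u,\qquad G(0)=e^{-\Delta_N/2},\qquad \hat B=BG/\overline G.$$

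Assumption 3.1(a) gives $|G|\approx1$ and $\int\log^+|G|\,dm\to0$. With (F5) it gives $u\approx\hat u\approx w$, so $\varphi_n^*$ and $\hat\varphi_n^*$ are tight.

Let $Y$ be the outer function with $|Y|=\min(1,1/|G|)$ and $Y(0)>0$. Then $Y(0)\to1$ and $\|Y-1\|_2^2\le2-2Y(0)\to0$. Thus $S:=GY$ is a Schur function without zeros in the disc, with real coefficients, and

$$S\approx G,\qquad S(0)=(1+o(1))e^{-\Delta_N/2},\qquad\|\hat B-BS^2\|_2\to0.\tag{3.5}$$

In particular, $\liminf\Delta_N\ge0$.

*The frequencies of $B$ and $\hat B$.* Let $c_k$ and $\hat c_k$ be their Taylor coefficients. We claim that, for every $\delta>0$,

$$\sum_{|k-n|>\delta n}\big(|c_k|^2+|\hat c_k|^2\big)\to0.\tag{3.6}$$

By (F3) and (F5), the positive function $n^{-1}\frac d{d\theta}\arg B$ tends to $1$ in measure. Its mean is $(n+1)/n$, so it also converges in $L^1$. For each real $t$, therefore,

$$\sum_k|c_k|^2e^{ikt/n}=\int B(e^{i(\theta+t/n)})\overline{B(e^{i\theta})}\,dm\to e^{it}.$$

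Lévy's continuity theorem gives the claim for $B$.

Multiplication by a Schur function does not increase the $\ell^2$ norm of an initial block of Taylor coefficients. So (3.5) gives $\sum_{k<(1-\delta)n}|\hat c_k|^2\to0$ for every $\delta>0$. Also $\sum|\hat c_k|^2=1$ and $\sum k|\hat c_k|^2=n+1$, the degree of $\hat B$. Together these force the upper tail to vanish, which proves (3.6).

**Part (i), first assertion.** By (2.2), it suffices to consider sequences $Q\in\mathcal P_N$ and $\ell=|g|^2$ with $\mathbb E_P[|g|^2]\le1$. Put $h:=g/\varphi_n^*$. Then $\|h\|_2\le1$, and $g$ is tight.

Since $hG=g/\hat\varphi_n^*\in K_{\hat B}$, the function $\overline{\hat B}hG\overline Y$ belongs to $H^2_-$. Its $L^1$ distance from $\overline{\hat B}hS$ is

$$\|hS(1-\overline Y/Y)\|_1\le\|1-\overline Y/Y\|_2\to0.$$

Let $\tilde g:=\hat\varphi_n^*\,\Pi_{\hat B}(hS)$, a polynomial of degree at most $n$. By (2.3), $\tilde g\approx gY\approx g$. Moreover,

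$$\mathbb E_Q[|\tilde g|^2]=\|\Pi_{\hat B}(hS)\|_2^2\le\|h\|_2^2=\mathbb E_P[\ell].$$

Lemma 3.1 yields $\mathbb E_Q[\min(\ell,1)]\le\mathbb E_P[\ell]+o(1)$, as required.

**Part (i), second assertion.** Consider $Q\in\mathcal P$ and $\ell=|g|^2$ with $\mathbb E_{P_N}[\ell]\le1$. Put $h:=g/\hat\varphi_n^*\in K_{\hat B}$ and $L:=\lfloor3n/4\rfloor$.

By (3.6), $\hat B$ is within $o(1)$ in $L^2$ of a polynomial of degree at most $2L$. Hence $\bar z^{2L}h=(\bar z^{2L}\hat B)(\overline{\hat B}h)$ is within $o(1)$ of $H^2_-$ in $L^1$. Applying (2.3) with $\Theta=z^{2L}$, we obtain polynomials $h_1,h_2$ of degree less than $L$ such that

$$h\approx h_1+z^Lh_2,\qquad\|h_1\|_2^2+\|h_2\|_2^2\le\|h\|_2^2.$$

By (3.6) again, $B$ is within $o(1)$ in $L^2$ of $z^LH^\infty$. So $\overline Bh_j$ is within $o(1)$ of $H^2_-$ in $L^1$, and $\Pi_Bh_j\approx h_j$.

Let $g_j:=\varphi_n^*\Pi_Bh_j$ and $\tilde g:=g_1+z^Lg_2$. Then $\tilde g\approx gG$, so $|\tilde g|\approx|g|$. Each $g_j$ has degree at most $n$, whence

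$$\mathbb E_Q[|\tilde g|^2]\le2\,\mathbb E_P[|g_1|^2+|g_2|^2]\le2\|h\|_2^2=2\,\mathbb E_{P_N}[\ell].$$

By Lemma 3.1,

$$\mathbb E_Q[\min(\ell,1)]-\mathbb E_{P_N}[\ell]\le\tfrac12\mathbb E_Q[\min(\ell,1)]+o(1)\le\tfrac12+o(1).$$

The assertion follows from (2.2).

**Part (ii).** If $\Delta_N\to0$, then

$$\int\log^+|1/G|\,dm=\int\log^+|G|\,dm-\log G(0)\to0.$$

Also $F_n*P\to w$ in $L^1$. We may therefore repeat the proof of the first assertion of (i), with $P$ and $P_N$ exchanged and with $1/G$ in place of $G$. This gives $\mathbb D_{TV}(\mathcal P,\mathcal P_N)\to0$.

If $\Delta_N\not\to0$, then by (3.5) we have $S(0)\le\sigma<1$ along a subsequence. Put $b:=\hat B/z=\hat\varphi_n/\hat\varphi_n^*$. For fixed $t>0$, let

$$\Theta:=B\,\frac{S^2-S(0)^2}{2z},\qquad Q:=u\,(1+\operatorname{Re}\Theta)\,m,\qquad\ell:=t\,|\hat\varphi_n^*+\hat\varphi_n|^2=\frac{t|1+b|^2}{\hat u}.$$

Then $Q\in\mathcal P$ by (2.4), $\ell\in\mathcal L_n$, and $\mathbb E_{P_N}[\ell]=t\int|1+b|^2dm$ by (F2). On the set $\{w>5t\}$ we have $u\min(\ell,1)\approx t|1+b|^2$. Since $0\le|1+b|^2(1+\operatorname{Re}\Theta)\le8$, it follows that

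$$\mathbb E_Q[\min(\ell,1)]-\mathbb E_{P_N}[\ell]\ge t\int|1+b|^2\operatorname{Re}\Theta\,dm-8t\,m\{w\le5t\}-o(1).$$

Now $|1+b|^2=2+b+\bar b$ and $\Theta(0)=0$. By (3.5), the last integral equals

$$\operatorname{Re}\int\bar b\,\Theta\,dm=\tfrac12\operatorname{Re}\int\overline S^{\,2}\big(S^2-S(0)^2\big)dm+o(1)=\tfrac12\big(1-S(0)^4\big)+o(1).$$

Choose $t$ so small that $8\,m\{w\le5t\}<(1-\sigma^4)/2$. Then $\mathbb D_{TV}(\mathcal P,\mathcal P_N)$ is eventually bounded away from zero along the subsequence.

**Part (iii).** Here $S(0)\to0$. Harnack's inequality for $-\log|S|$ shows that $S\to0$ locally uniformly in the disc.

For a Schur function $v$ with $|v(0)|<1$, one step of Schur's algorithm gives the Schur function

$$v_1:=\frac{v-v(0)}{z\,(1-\overline{v(0)}v)},\qquad\|zv_1-v\|_\infty\le\frac{2|v(0)|}{1-|v(0)|}.$$

If $v\to0$ locally uniformly, so does $v_1$. Fix $k\ge1$ and apply $k+1$ steps to $S^2$. This gives Schur functions $S_k$ with real coefficients such that $\|z^{k+1}S_k-S^2\|_\infty\to0$.

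Let $\omega$ be a real polynomial of degree at most $k$, without zeros in the closed disc, such that $|\omega|^2=F_k*P$. Then $\|\omega\|_2=1$, and $z^k\bar\omega/\omega$ is a finite Blaschke product. With $b=\hat B/z$, define

$$\chi:=b\,\bar\omega/\omega,\qquad\Theta:=BS_k\,z^k\bar\omega/\omega,\qquad Q:=u\,k_r(\Theta)\,m\in\mathcal P.$$

By (3.5), $\Theta\approx\chi$. For each $j\ge1$, $\Theta^j$ is $B$ times a Schur function, so each fixed Taylor coefficient of $\Theta^j$ tends to zero by (3.6). Hence $\chi^j\to0$ weakly for every $j\ne0$. By approximation,

$$\int\Psi(\chi)\,v\,dm\to\int\Psi\,dm\int v\,dm\qquad\text{for }\Psi\in C(\mathbb T),\ v\in L^1.\tag{3.7}$$

Let $h_0:=\Pi_{\hat B}\omega$. By (3.6), $\|h_0-\omega\|_2\to0$. The space $K_{\hat B}$ is invariant under $h\mapsto b\bar h$, so

$$h:=\tfrac12(h_0+b\bar h_0)\in K_{\hat B},\qquad\|h-\tfrac12\omega(1+\chi)\|_2\to0.$$

The polynomial $\hat\varphi_n^*h$ has real coefficients. Thus $\ell:=|h|^2/\hat u$ lies in $\mathcal L_n$, and (3.7) gives $\mathbb E_{P_N}[\ell]=\|h\|_2^2\to1/2$.

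The function $u\min(\ell,1)k_r(\Theta)$ is bounded by $C_ru$, which is uniformly integrable by (F5). We may therefore pass to its equivalent in measure and use (3.7):

$$\begin{aligned}\liminf\mathbb E_Q[\min(\ell,1)]&\ge\lim\int\min(|\omega|^2,w)\,\frac{|1+\chi|^2}4\,k_r(\chi)\,dm\\&=\frac{1+r}2\int\min(|\omega|^2,w)\,dm.\end{aligned}$$

The right side tends to $1$ as $r\to1$ and $k\to\infty$. By (2.2), $\liminf\mathbb D_{TV}(\mathcal P,\mathcal P_N)\ge2(1-\frac12)=1$. Part (i) gives the reverse bound. ■

## 4 Approximation of the distributional set through samples

From now on $P_N$ is again the empirical measure.

### 4.1 General densities

**Proposition 4.1** *If $n/N\to0$, then both norms in Assumption 3.1 tend to zero in expectation.*

**Proof.** Parseval's identity gives $\mathbb E\|F_n*(P_N-P)\|_2^2\le2n/N$, which proves (b).

For (a), note first that $\int\hat u/u\,dm=\mathbb E_{P_N}[|\varphi_n|^2]$ by (F2). This has expectation $1$. Next, since $u/w\approx1$, for each fixed $L$ we have

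$$\begin{aligned}\int\min(u/\hat u,3)\,dm&\le\int\min(w|\hat\varphi_n|^2,3)\,dm+o(1)\\&\le\mathbb E_P[\min(|\hat\varphi_n|^2,L)]+3\,m\{w<3/L\}+o(1),\end{aligned}$$

where the $o(1)$ term is deterministic.

Because $\mathbb E_{P_N}[|\hat\varphi_n|^2]=1$, the first term on the right is at most $1+L\sup_A|P(A)-P_N(A)|$. Here $A$ ranges over the superlevel sets of polynomials in $\xi$ of degree at most $n$. This class has Vapnik–Chervonenkis dimension at most $n+1$, so the supremum has expectation $O(\sqrt{n/N})$ [7].

Letting $N\to\infty$ and then $L\to\infty$, we obtain

$$\mathbb E\int\Psi(\hat u/u)\,dm\to0,\qquad\text{where }\Psi(t):=t+\min(1/t,3)-2\ge0.$$

For every $\delta>0$ there is $C_\delta$ with $|t-1|\le\delta+C_\delta\Psi(t)$ for all $t>0$. This proves (a). ■

**Theorem 4.1** *Under Assumption 2.1, the following assertions hold, with limits in probability.*

*(i) $\mathbb D_{TV}(\mathcal P_N,\mathcal P)\to0$ if and only if $n/N\to0$.*

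*(ii) $\mathbb D_{TV}(\mathcal P,\mathcal P_N)\to0$ if and only if $n/N\to0$ and $\Delta_N\to0$.*

*(iii) If $n/N\to0$, then $\mathbb H_{TV}(\mathcal P_N,\mathcal P)\le1+o_p(1)$. If also $\Delta_N\to\infty$, then $\mathbb D_{TV}(\mathcal P,\mathcal P_N)\to1$.*

**Proof.** Suppose that $n/N\to0$. By Proposition 4.1, every subsequence has a further subsequence along which Assumption 3.1 holds almost surely. All the assertions in this case follow from Theorem 3.1 and the subsequence characterization of convergence in probability.

It remains to show that neither deviation vanishes if $n\ge k:=\lfloor cN\rfloor$ along a subsequence. The reason is the inconsistency of an undersmoothed kernel density estimate; compare Devroye [6]. For all $Q\in\mathcal P$ and $Q'\in\mathcal P_N$,

$$d_{TV}(Q,Q')\ge\|F_k*(Q-Q')\|_1=\|F_k*(P-P_N)\|_1.$$

The last quantity is at most $2$, so it suffices to bound its expectation from below.

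Let $\theta$ be a Lebesgue point of $w$ with $w(\theta)>0$, and let $I$ be the arc of radius $L/k$ about $\theta$. Then $F_k*P(\theta)\to w(\theta)$. For a large fixed $L$, the contribution of $\mathbb T\setminus I$ to this convolution is eventually at most $w(\theta)/2$.

The event $\{P_N(I)=0\}$ has probability at least $(1-2P(I))^N$, which is bounded away from zero. Given this event, $F_k*P_N(\theta)$ has expectation at most $w(\theta)/2+o(1)$. Hence $\liminf\mathbb E|F_k*(P-P_N)(\theta)|>0$ for almost every $\theta$, and Fatou's lemma completes the proof. ■

### 4.2 Densities of Jacobi type

**Assumption 4.1** *There are $\alpha,\beta>-1$ such that $c\le p(\xi)(1-\xi)^{-\alpha}(1+\xi)^{-\beta}\le C$ almost everywhere.*

This covers all beta distributions and all densities bounded away from zero and infinity. No continuity is required. Put

$$s:=\max\{0,\,2\alpha+1,\,2\beta+1\},\qquad\gamma:=\frac2{s+2}.$$

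**Theorem 4.2** *Under Assumptions 2.1 and 4.1, the following assertions hold, with limits in probability.*

*(i) $\mathbb H_{TV}(\mathcal P_N,\mathcal P)\to0$ if and only if $n=o(N^\gamma)$.*

*(ii) If $n/N^\gamma\to\infty$ and $n/N\to0$, then $\mathbb D_{TV}(\mathcal P_N,\mathcal P)\to0$ and $\mathbb H_{TV}(\mathcal P_N,\mathcal P)\to1$.*

The exponent has an informal explanation. When $s>0$, the sample is too sparse to control polynomials of degree $n$ on an arc of length about $a=(n/N)^{1/s}$ at an endpoint. This spoils the moment matrix once $na\gtrsim1$. Removing the arc, however, lowers the logarithmic capacity of the circle only by order $a^2$. So $\Delta_N$ is affected only once $na^2\gtrsim1$, that is, $n\gtrsim N^\gamma$. The scale $N^{2/3}$ is also visible in the classical discrete Chebyshev polynomials, whose squared monic norms differ from those of Legendre by the factor $\prod_{j\le n}(1-j^2/N^2)$; see [8].

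The proof needs a bound for polynomials which are bounded on the sample. Pointwise and maximum norm estimates are due to Coppersmith and Rivlin [5] and Rakhmanov [15] for equally spaced points, to Adcock et al. [1] for other grids, and to Xu and Zhang [21] for random points. In the range of interest the maximum can be exponentially large, so we bound the mean of the logarithm instead.

**Lemma 4.1** *Let Assumption 4.1 hold, and let $z_1,\dots,z_N$ be independent points of $\mathbb T$ with distribution $w\,m$. For $d<N$, put*

$$V_d(\theta):=\max\{\log|g(e^{i\theta})|:\ \deg g\le d,\ |g(z_i)|\le1\text{ for all }i\}.$$

*There is $c_0\in(0,1)$ such that $\int V_d\,dm=O_p(1)$ for $d=\lfloor c_0N^\gamma\rfloor$.*

The proof is in the appendix.

**Proposition 4.2** *Under Assumptions 2.1 and 4.1, if $n=o(N^\gamma)$ then $\Delta_N\to0$ in probability.*

**Proof.** Lift each observation to one of its two preimages on $\mathbb T$ by a fair coin. This gives points $z_i$ as in Lemma 4.1. Let $R_N$ be their empirical measure. Since $P_N$ is the average of $R_N$ and its reflection, $e_n(P_N)\ge e_n(R_N)$.

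Choose $k=k_N$ with $n=o(k)$ and $k=o(N^\gamma)$, and let

$$\Lambda(z):=\max_{0\ne g,\ \deg g\le k}\frac{|g(z)|^2}{\sum_i|g(z_i)|^2}=v(z)^*A^{-1}v(z),$$

where $v(z)=(1,z,\dots,z^k)^T$ and $A=\sum_iv(z_i)v(z_i)^*$.

We use a standard identity for leverage scores (see, for example, [13]). At an independent extra point, $\Lambda/(1+\Lambda)=v^*(A+vv^*)^{-1}v$. The $N+1$ scores of this form are exchangeable and sum to $k+1$. Hence

$$\mathbb E\int\frac\Lambda{1+\Lambda}\,w\,dm=\frac{k+1}{N+1}.\tag{4.8}$$

In particular $\mathbb E\int\min(\Lambda,1)\,dm\to0$, because $w>0$ almost everywhere.

Clearly $\log^+\Lambda\le2V_k$. Taking powers of polynomials shows that $V_k\le V_d/\lfloor d/k\rfloor$, with $d$ as in Lemma 4.1. Since $d/k\to\infty$,

$$\int\log(1+\Lambda)\,dm\le\int\big(\min(\Lambda,1)+2V_k\big)dm=o_p(1).\tag{4.9}$$

Let $\phi_j$ be the orthonormal polynomials of $R_N$, so that $\sum_{j\le k}|\phi_j|^2=N\Lambda$. By (F1), $J_j:=-\log e_j(R_N)=\int\log|\phi_j|^2dm$. These numbers are nonnegative and nondecreasing in $j$. By concavity of the logarithm,

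$$\frac{k+1-n}{k+1}\,J_n\le\int\log\frac{N\Lambda}{k+1}\,dm=T_N-\int\log w\,dm+\int\log(1+\Lambda)\,dm,$$

where

$$T_N:=\int\log\frac{N\Lambda w}{(k+1)(1+\Lambda)}\,dm.$$

Jensen's inequality and (4.8) give $\mathbb E[e^{T_N}]\le1$, so $T_N^+=O_p(1)$. Since $\log w$ is integrable, (F4) and (4.9) now yield

$$\Delta_N\le\log e_n(P)+J_n\le T_N+o_p(1).$$

On the other hand, testing $e_n(P_N)$ with the minimizer for $P$ gives $\mathbb E[e^{-\Delta_N}]\le1$. Fix $\delta>0$. The event $A_\delta:=\{\Delta_N\le T_N+\delta\}$ has probability tending to one, and

$$2\ge\mathbb E[e^{T_N}+e^{-\Delta_N}]\ge2e^{-\delta}\,\mathbb E[\mathbf 1_{A_\delta}\cosh\Delta_N].$$

Therefore $\limsup\,(\cosh t-1)\operatorname{Prob}(|\Delta_N|>t)\le e^\delta-1$ for every $t>0$. Let $\delta\to0$. ■

**Proposition 4.3** *Let Assumptions 2.1 and 4.1 hold with $s>0$. If $n/N\to0$ and $\liminf n/N^\gamma>0$, then*

$$\Delta_N\ge c\,(n/N^\gamma)^{1/(1-\gamma)}-o_p(1),$$

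*where $c>0$ depends only on $p$.*

**Proof.** By symmetry we may assume $\alpha\ge\beta$, so that $w(\theta)\le C|\theta|^s$ near $0$. Let $a:=\delta(n/N)^{1/s}$. Then $a\to0$, and

$$na^2=\delta^2(n/N^\gamma)^{1/(1-\gamma)}$$

is bounded away from zero. Hence $na\to\infty$ and $1/a=O(na)$.

Let $\zeta_1,\dots,\zeta_k$ be the atoms of $P_N$ in the arc $\{|\tan(\theta/2)|\le2a\}$. The number $k$ is twice a binomial variable, and $\mathbb E[k]\le CNa^{s+1}=C\delta^sna$. For a small fixed $\delta$, Chebyshev's inequality gives $k\le na/1000$ with probability tending to one. On this event, define

$$U(z):=\frac{a(1+z)}{1+a-(1-a)z},\qquad q(z):=\exp\Big(\frac{na}{100}(U+2U^2)\Big)\prod_{j=1}^k\frac{(1-a)(1-\bar\zeta_jz)}{1-(1-2a)\bar\zeta_jz}.$$

On $\mathbb T$, each factor of the product has modulus at most $1$. Also $U=1/(1-it)$ with $t=\tan(\theta/2)/a$, so

$$\operatorname{Re}(U+2U^2)=\frac{3-t^2}{(1+t^2)^2}.$$

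This is negative outside the arc. Thus $|q|\le1$ at every atom of $P_N$. For large $N$,

$$\log q(0)\ge\frac{na^2}{200}-2ka\ge\frac{na^2}{400}.$$

On the disc $|z|\le1+a$ we have $|U|\le2$, and each factor of the product is bounded by $4$. Hence $|q|\le e^{na/10}4^k$ there. Let $\tilde q$ be the Taylor polynomial of $q$ of degree $\lfloor n/2\rfloor$. Cauchy's estimates give, on $\mathbb T$ and for large $N$,

$$|q-\tilde q|\le a^{-1}e^{na/10}4^k(1+a)^{-\lfloor n/2\rfloor}\le a^{-1}e^{-na/8}\to0.$$

For any fixed polynomial $g_0$ with $g_0(0)=1$, the test polynomial $g_0\tilde q/q(0)$ shows that

$$e_n(P_N)\le(1+o(1))\,e^{-na^2/200}\,\mathbb E_{P_N}[|g_0|^2].$$

By the law of large numbers, $\mathbb E_{P_N}[|g_0|^2]\to\mathbb E_P[|g_0|^2]$. By (F4), this limit can be chosen arbitrarily close to $\inf_je_j(P)>0$. Hence $\Delta_N\ge na^2/200-o_p(1)$. ■

**Proof of Theorem 4.2.** If $n=o(N^\gamma)$, Proposition 4.2 and Theorem 4.1 give $\mathbb H_{TV}\to0$. Conversely, if $\mathbb H_{TV}\to0$, Theorem 4.1 gives $n=o(N)$ and $\Delta_N\to0$. This settles the case $s=0$. When $s>0$, Proposition 4.3 excludes any subsequence along which $n/N^\gamma$ is bounded away from zero. This proves (i).

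In the setting of (ii), necessarily $s>0$. Proposition 4.3 gives $\Delta_N\to\infty$, and Theorem 4.1 applies. ■

## 5 Robust optimal values

We return to (1.1). Let $f$ be measurable in $\xi$ and satisfy $|f|\le M$. Both $f$ and $X$ may depend on $N$ and on the sample. Put

$$v(x):=\sup_{Q\in\mathcal P}\mathbb E_Q[f(x,\xi)],\qquad v_N(x):=\sup_{Q\in\mathcal P_N}\mathbb E_Q[f(x,\xi)].$$

**Corollary 5.1** *Under Assumption 2.1, the following assertions hold.*

*(i) If $n=o(N)$, then $v_N(x)\le v(x)+o_p(1)$ uniformly in $x$ and $f$.*

*(ii) If Assumption 4.1 holds and $n=o(N^\gamma)$, then $|v_N(x)-v(x)|=o_p(1)$ uniformly in $x$ and $f$. In particular, every minimizer of $v_N$ is $o_p(1)$-optimal for (1.1).*

*(iii) If Assumption 4.1 holds and $N^\gamma\ll n\ll N$, then the supremum of $v-v_N$ over continuous $f(\xi)$ with $|f|\le M$ tends to $M$ in probability.*

**Proof.** The definition of the deviations gives

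$$-M\,\mathbb D_{TV}(\mathcal P,\mathcal P_N)\le v_N(x)-v(x)\le M\,\mathbb D_{TV}(\mathcal P_N,\mathcal P).$$

Parts (i) and (ii) follow from Theorems 4.1 and 4.2. Part (iii) follows from Theorem 4.2(ii) and the first formula in (2.2). ■

Thus the first failure occurs on the unsafe side. Between the two thresholds, the sample model asymptotically never overstates the worst case, but for some objective functions it understates it by half of their range. These functions vary with $N$ and may depend on the sample.

Our results concern equality constraints for one bounded variable. They do not give rates of convergence, or the limiting distance in the windows $n\asymp N^\gamma$ and $n\asymp N$.

## 6 Appendix

We first prove a deterministic estimate. We rescale the circle by $z=e^{ix/d}$. For a $2\pi d$-periodic function, $\langle\cdot\rangle$ denotes its average over a period, and $|A|$ denotes the length of a set $A\subset\mathbb R$.

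**Lemma 6.1** *There are absolute constants $\varepsilon,\eta\in(0,1)$ and $C$ with the following property. Let $z_1,\dots,z_N\in\mathbb T$ be distinct, with $N>d$, and define $V_d$ as in Lemma 4.1. Partition $\mathbb T$ into arcs, called cells, of length at most $\eta/d$. Let $E$ be the set of $x\in\mathbb R$ such that the cell of $e^{ix/d}$ contains no $z_i$, and let*

$$\kappa(x):=\sup\big(\{1\}\cup\{r\ge1:\ |E\cap[x-r,x+r]|>2\varepsilon r\}\big).$$

*Then $\int V_d\,dm\le C\langle\kappa\rangle$.*

**Proof.** The polynomials admissible in the definition of $V_d$ form a compact set containing $1$. So $V(x):=V_d(x/d)$ is continuous and nonnegative. Define

$$W(x):=\max_t\big(V(t)-|x-t|\big),\qquad A(x,r):=\frac1\pi\int_{\mathbb R}\frac{W(t)\,dt}{(x-t)^2+r^2},$$

$$\rho(x):=\min\{r\ge1:A(x,r)\le1\}.$$

The function $W$ is periodic and $1$-Lipschitz, and $W\ge V$. We will bound $\rho$ in terms of $W$, and then $W$ by a small multiple of $\rho$ plus a multiple of $\kappa$.

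*Step 1.* We use the Marcinkiewicz integral; see [18, Chapter I]. Let $\lambda\ge1$ and $\rho(x)>\lambda$, so that $A(x,\lambda)>1$. The set $\{W\le\lambda/2\}$ contributes at most $1/2$ to $A(x,\lambda)$. If $W(x)\le\lambda/4$ and $W(t)>\lambda/2$, then $|x-t|\ge W(t)/2$. Thus either $W(x)>\lambda/4$, or

$$\int_{\{t:\ W(t)>\lambda/2,\ |x-t|\ge W(t)/2\}}\frac{W(t)}{(x-t)^2}\,dt>\frac\pi2.$$

By Fubini's theorem and periodicity, the average of this integral over $x$ is $4\langle\mathbf 1_{W>\lambda/2}\rangle$. Hence

$$\langle\mathbf 1_{\rho>\lambda}\rangle\le\langle\mathbf 1_{W>\lambda/4}\rangle+\tfrac8\pi\langle\mathbf 1_{W>\lambda/2}\rangle.$$

Integration over $\lambda$ gives

$$\langle\rho\rangle\le1+10\langle W\rangle.\tag{6.10}$$

*Step 2.* Fix $x$, and put $r:=24\rho(x)$ and $I:=[x-r,x+r]$. Let $t$ attain the maximum defining $W(x)$. Then $V(t)\ge|x-t|$, so $W(y)\ge|y-x|$ for $y$ between $x$ and $t$. It follows that

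$$1\ge A(x,\rho(x))\ge\frac1{2\pi}\log\Big(1+\frac{|x-t|^2}{\rho(x)^2}\Big).$$

Thus $|x-t|\le e^\pi\rho(x)<r$, and $W(x)\le\max_IV$.

*Step 3.* Let $g$ be admissible and $\Gamma(\zeta):=g(e^{i\zeta/d})$. The function $\Gamma$ is bounded in the upper half plane, and $e^{-i\zeta}\Gamma$ is bounded in the lower one. The Poisson inequality gives

$$\log^+|\Gamma(x'+iy)|\le|y|+|y|\,A(x',|y|),\qquad y\neq0.$$

For $0<y\le4r$, considering $|x-t|\le8r$ and $|x-t|>8r$ separately, we find

$$\int_{|x'-x|\le4r}\frac{y\,dx'}{(x'-t)^2+y^2}\le\frac{Cr^2}{(x-t)^2+r^2}.$$

Since $A(x,r)\le1$, the integral of $\log^+|\Gamma|$ over the square $|x'-x|,|y|\le4r$ is at most $Cr^3$. Subharmonicity, applied on discs of radius $r$, yields an absolute constant $C_0\ge1$ such that

$$|\Gamma(\zeta)|\le e^{C_0r}\qquad\text{for }|\zeta-x|\le3r.\tag{6.11}$$

*Step 4.* If $r\le\kappa(x)$, then Step 2 and (6.11) give $W(x)\le C_0\kappa(x)$.

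Otherwise $|E\cap I|\le\varepsilon|I|$. Let $T$ be the Taylor polynomial of $\Gamma$ at $x$ of degree $k=\lceil C_0r\rceil$. By (6.11), $|\Gamma-T|\le1$ on $I$. The set $\{y\in I:|T(y)|>2\}$ consists of at most $k+1$ intervals, and none of them contains a preimage of any $z_i$. Apart from two end pieces of length at most $\eta$, each interval therefore lies in $E$. With $\eta:=\varepsilon/(C_0+2)$, their total length is at most

$$\varepsilon|I|+2\eta(k+1)\le2\varepsilon|I|.$$

Remez's inequality [3] implies that a polynomial of degree $k$ which is bounded by $1$ outside a fraction $\sigma$ of an interval is bounded by $\big((1+\sqrt\sigma)/(1-\sqrt\sigma)\big)^k$ on the whole interval. It extends to complex coefficients by taking real parts of rotations. For $\varepsilon\le1/8$ we obtain

$$\max_I\log|\Gamma|\le\log3+3k\sqrt{2\varepsilon}.$$

This holds for every admissible $g$. Combining the two cases with Step 2, we have

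$$W\le C_1\sqrt\varepsilon\,\rho+(C_0+2)\kappa$$

for an absolute constant $C_1$. Choose $\varepsilon$ so that $10C_1\sqrt\varepsilon\le1/2$. Averaging and using (6.10), we get $\langle V\rangle\le\langle W\rangle\le C\langle\kappa\rangle$. ■

**Proof of Lemma 4.1.** Use equal cells of length between $\eta/(2d)$ and $\eta/d$. Call a cell *exceptional* if it comes within angular distance $d^{-1/2}$ of $\pm1$. Assumption 4.1 gives $w\ge c|\sin\theta|^s$. Hence the expected number of points in any other cell is at least

$$cNd^{-1-s/2}=cNd^{-1/\gamma}\ge c\,c_0^{-1/\gamma}=:L.$$

We can make $L$ as large as we wish by choosing $c_0$ small.

Let $E_1\subset\mathbb R$ correspond to the exceptional cells and $E_2$ to the other empty cells. Define $\kappa_1,\kappa_2$ as $\kappa$ was defined, with $E_1,E_2$ in place of $E$ and with $\varepsilon r$ in place of $2\varepsilon r$. Then $\kappa\le\kappa_1+\kappa_2$.

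The set $E_1$ lies within distance $2\sqrt d$ of $\pi d\,\mathbb Z$. For large $d$, the inequality $|E_1\cap[x-r,x+r]|>\varepsilon r$ therefore forces both $r\le C\sqrt d$ and $\operatorname{dist}(x,\pi d\,\mathbb Z)\le C\sqrt d$. Consequently

$$\langle\kappa_1\rangle\le1+C\,\frac{\sqrt d\cdot\sqrt d}{d}\le C.$$

Call an interval $J$ with $1\le|J|\le2\pi d$ *bad* if $|E_2\cap J|>\varepsilon|J|/4$. It meets at most $C|J|$ cells. If it is bad, at least $\varepsilon|J|/4$ distinct nonexceptional cells among them are empty. Any $j$ given nonexceptional cells are all empty with probability at most $e^{-Lj}$. For large $L$, therefore,

$$\operatorname{Prob}(J\text{ is bad})\le2^{C|J|}e^{-L\varepsilon|J|/4}\le e^{-|J|}.$$

Let $\Omega_N$ be the event that $[0,2\pi d]$ is not bad. Its probability tends to one. On $\Omega_N$, periodicity gives $|E_2\cap[x-r,x+r]|\le\varepsilon r$ for all $r\ge\pi d/2$. If this inequality fails for some $r<\pi d/2$ with $2^j\le r<2^{j+1}$, then $[x-2^{j+1},x+2^{j+1}]$ is bad. Hence, for every $x$,

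$$\mathbb E[\kappa_2(x)\mathbf 1_{\Omega_N}]\le1+\sum_{j\ge0}2^{j+1}e^{-2^{j+2}}\le C.$$

Thus $\langle\kappa\rangle=O_p(1)$, and Lemma 6.1 completes the proof. ■
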